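\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sX}{\mathcal{X}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\DKL}{\mathcal{D}_{\text{KL}}}
\renewcommand{\thesection}{\Roman{section}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}

\title{\bf On the design of zero-regret agents from multiple data sources with gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an agent that must build its route from transitions recorded by several sources, when the records have random gaps. Its task is to track a target behavior while collecting a reward. The agent sees the whole dataset and knows its law, and its behavior is the law of its route, averaged over the data. Suppose that the states form a finite connected two-way network with waiting allowed, that the optimal behavior gives probability at least $c$ to every possible move, and that moves are missing independently with probability below a constant depending only on $c$. We prove that, for every network size and horizon, there is an agent that finds a route whenever the data contain one and whose behavior is \emph{exactly} the optimal one. A second zero-regret agent runs in polynomial time. For Poisson sources that jointly cover all moves, it needs only a constant factor more data than is necessary for a route to exist. On the directed grid the admissible gap probability is determined within a factor of ten. In particular, planar oriented bond percolation with parameter at least $0.95$, conditioned to percolate from the origin, contains a random open path whose law is exactly that of simple random walk.
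\end{abstract}

\section{INTRODUCTION}
An agent that re-uses data collected by others can only do what somebody has done before. A connected car that relies on navigation services, for example, can take a road at a given time only if some service has data for it. Garrab\'e and Russo \cite{GR} asked whether multiple sources can be orchestrated optimally, with a view to agents that perform their own tasks optimally from other agents' datasets. Finite datasets have gaps, and steering around a gap distorts the agent's behavior. Two questions follow: {\em must these distortions accumulate over the horizon? And does it take more data to behave optimally than merely to get through?} We show that, on connected networks with sufficiently rare independent gaps and with optimal transition probabilities bounded below, the answer to both is no.

\paragraph{Related Work.} The crowdsourcing control problem was introduced in \cite{Russo}. The optimal rule for picking one source per step is found in \cite{GR}, where regret is defined against the unconstrained optimum of the Kullback--Leibler control problem \cite{Karny,Todorov}. Optimal mixtures of sources are computed in \cite{GLR}. These agents choose among the transition laws of the sources, and their regret can grow linearly with the horizon. Exact results on combining datasets are known for deterministic linear systems \cite{vW}.

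Selecting one of several random candidates so that the winner has a prescribed law is a classical problem \cite{Border}. It has returned in speculative decoding, where the candidates are tokens \cite{Sun,Khisti} or whole sampled paths \cite{Thomas}. Here the candidates are all the paths of a random graph. The spread lemma \cite{FKNP} finds a member of the support of a given law inside a random set, at a logarithmic cost in density. Li \cite{Li} covers a sample of the law without this cost, but by two random sets that may be dependent. Walks that avoid the dead ends of oriented percolation satisfy central limit theorems \cite{BCDG}, but their law is not prescribed. We know of no earlier result giving a prescribed path law, for all horizons, at a fixed density of gaps. Our tools are Edmonds' description of polymatroids \cite{Edmonds}, forward weighting with backward sampling as in particle smoothers \cite{GDW}, and the contour and restart arguments of oriented percolation \cite{Durrett}.

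\paragraph{Contributions.} We keep the cost and the regret of \cite{GR}, but the agent picks among the \emph{records} of the sources. It sees all records in advance and knows their law. We call it \emph{perfect} if it gives up only when no recorded route exists and its route, averaged over the data, has exactly the optimal law. For optimal transition probabilities bounded below by $c$:
\begin{itemize}
\item[(i)] we give a criterion for the existence of a perfect agent, for any transition graph and any data independent over time (Theorem \ref{thm:general}). The agent is obtained from a backward recursion on submodular functions;
\item[(ii)] we verify the criterion on every connected two-way network with waiting, for independent gaps whose probability is below a constant depending only on $c$ (Theorem \ref{thm:network});
\item[(iii)] on these networks we give a polynomial-time zero-regret agent (Theorem \ref{thm:fast}). For Poisson sources that jointly cover all moves, it fails with probability at most $\varepsilon$ using $O(\ln(1/\varepsilon)+(\ln N)/M)$ records per state and time step, where $N$ is the horizon and $M$ the number of states. This order is optimal (Proposition \ref{prop:data});
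\item[(iv)] on the directed grid we show that gap probability $c/10$ is always admissible, while for long horizons no value above $c$ is admissible for all tasks (Proposition \ref{prop:grid}).
\end{itemize}
The obvious design, which solves the control problem on the recorded graph, can have regret linear in $N$ however rare the gaps are (Proposition \ref{prop:plugin}).

\paragraph{Mathematical Preliminaries.} We write $i:j$ for $\{i,\ldots,j\}$, $\E[Z;\Omega]$ for $\E[Z1_\Omega]$, $\DKL$ for the Kullback--Leibler divergence and $f(A):=\sum_{e\in A}f(e)$. A random set is \emph{dominated} by another if they can be coupled so that the first is contained in the second.

A \emph{rank function} on a finite set is a non-decreasing set function $h$ with $h(\emptyset)=0$ and $h(A)+h(B)\ge h(A\cup B)+h(A\cap B)$. Its \emph{polymatroid} is $P(h):=\{f\ge0: f(A)\le h(A)\ \forall A\}$. Given a possibly empty list $\sigma=(e_1,\ldots,e_j)$ of distinct elements, the \emph{greedy vector} $g^{h,\sigma}$ vanishes off the list and has
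\[
g^{h,\sigma}(e_i):=h(\{e_1,\ldots,e_i\})-h(\{e_1,\ldots,e_{i-1}\}).
\]
Edmonds' theorem \cite{Edmonds} states that the vertices of $P(h)$ are exactly the greedy vectors. Note that $g^{h,\sigma}$ is linear in $h$.

\section{The set-up}
The state space $\sX$ has $M<\infty$ elements and the initial state $x_0$ is fixed. A \emph{route} is a sequence $\bv{x}=(x_0,\ldots,x_N)$ and a \emph{behavior} is a law on routes. The task consists of a Markov target behavior $p$, with transitions $p_k(y|x)$, and of rewards $r_k:\sX\to\mathbb{R}$. As in \cite{GR}, the cost of a behavior $\pi$ is
\[
\mathcal{C}\{\pi\}:=\DKL(\pi||p)-\E_\pi\Big[\sum_{k=1}^Nr_k(X_k)\Big].
\]
The \emph{oracle} $\bar\pi$ is the Markov behavior given by
\[
\bar\pi_k(y|x):=\frac{p_k(y|x)e^{r_k(y)}z_k(y)}{z_{k-1}(x)},\qquad z_{k-1}(x):=\sum_yp_k(y|x)e^{r_k(y)}z_k(y),\qquad z_N:=1.
\]
Since $\bar\pi(\bv{x})=p(\bv{x})e^{\sum_kr_k(x_k)}/z_0(x_0)$, the \emph{regret} $\mathcal{C}\{\pi\}-\mathcal{C}\{\bar\pi\}$ equals $\DKL(\pi||\bar\pi)$. It vanishes only if $\pi=\bar\pi$. Every Markov behavior is the oracle of some task (take it as the target, with zero reward).

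The \emph{moves} at step $k$, from time $k-1$ to time $k$, are the elements of $\sE_k:=\{(x,y):p_k(y|x)>0\}$. We let $O_k(A)$ be the set of those that leave a state of $A$.

\begin{Assumption}\label{asn:c}
There is $c\in(0,1/2]$ such that $\bar\pi_k(y|x)\ge c$ for all $k$ and all $(x,y)\in\sE_k$.
\end{Assumption}

\begin{Remark}
Suppose that target and reward are time-invariant, $0\le r\le\omega$, every move can be reversed, and every move has target probability at least $p_0\in(0,1/2]$. Then Assumption \ref{asn:c} holds with $c=p_0^2e^{-2\omega}$, whatever $N$ and $M$. Indeed, $z_k(x)$ is the expected exponential reward of $N-k$ target steps from $x$, so $z_{k-1}\le e^\omega z_k$. For a move $(x,y)$ this gives $z_k(y)\ge e^{-\omega}z_{k-1}(y)\ge p_0e^{-\omega}z_k(x)\ge p_0e^{-2\omega}z_{k-1}(x)$.
\end{Remark}

The \emph{data} are random sets $\sW_k\subseteq\sE_k$, consisting of the moves that at least one source has recorded for step $k$. The other moves are \emph{missing}. Throughout, $\sW_1,\ldots,\sW_N$ are independent and their laws are known to the agent. A path is \emph{recorded} if all its moves are. For $F\subseteq\sE_k$ and $A\subseteq\sX$ we write
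\[
\sW_k[F]:=\{y:(x,y)\in F\cap\sW_k\text{ for some }x\},\qquad \sW_k(A):=\sW_k[O_k(A)].
\]
The next two assumptions are used only where stated.

\begin{Assumption}\label{asn:network}
$M\ge2$ and there is a spanning tree on $\sX$, of maximum degree $\Delta$, such that at every step the waits $(x,x)$ and both directions of each tree edge are moves.
\end{Assumption}

\begin{Assumption}\label{asn:gaps}
Moves are missing independently, each with probability at most $\delta$.
\end{Assumption}

Any connected two-way network with waiting satisfies Assumption \ref{asn:network}, and further one-way moves are allowed. Under Assumption \ref{asn:c}, at most $1/c$ moves leave each state, so that $\Delta\le1/c$.

\begin{Definition}\label{def:poisson}
The sources $i\in1:S$ are \emph{Poisson sources} if, independently for each $i$, $k$ and $x$, source $i$ holds a Poisson number, of mean $n_i$, of independent samples from its own transition law $\pi_k^{(i)}(\cdot|x)$. We let $n:=\sum_in_i$. The sources have \emph{coverage} $\eta>0$ if $\sum_in_i\pi_k^{(i)}(y|x)\ge\eta n$ for every move.
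\end{Definition}

Such sources satisfy Assumption \ref{asn:gaps} with $\delta=e^{-\eta n}$. No single source has to cover all moves, and samples that are not moves are discarded.

\section{The control problem and a link with polymatroids}
An \emph{agent} looks at all the data and, possibly using private randomness, either returns a recorded route or gives up. Each step of its route is thus taken from a single source. Its \emph{behavior} is the law of the route, given that one is returned.

\begin{Problem}\label{prob}
Among the agents with zero regret, find one that gives up with the smallest probability.
\end{Problem}

It is not clear a priori that a zero-regret agent exists. Also, no agent succeeds with probability larger than the probability $s$ that a recorded route exists. The best conceivable solution is therefore the following.

\begin{Definition}
An agent is \emph{perfect} if it returns each route $\bv{x}$ with probability $s\,\bar\pi(\bv{x})$.
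\end{Definition}

\begin{Remark}\label{rem:average}
The behavior is averaged over the data. This agrees with \cite{GR}: an agent that moves to a sample of source $i$ has the behavior $\pi^{(i)}$ only after averaging over the sample. Conditionally on a dataset in which some route of the oracle is not recorded, zero regret is impossible.
\end{Remark}

Our agents propagate random weights on the states, whose expectation follows the oracle. Their total must stay below one. For this, the weights must never concentrate on a set of states that future gaps may cut off. We express this by polymatroid constraints, in which $R$ stands for the set of states currently reachable.

\begin{Definition}\label{def:cert}
A \emph{certificate} of rate $\rho\in(0,1]$ is a family $h_k(A,R)\in[0,1]$, for $k\in0:N$ and $A\subseteq R\subseteq\sX$, with two properties. First, each $h_k(\cdot,R)$ is a rank function. Second, let
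\[
H_k(F,R):=\E\big[h_k(\sW_k[F],\sW_k(R))\big],\qquad F\subseteq O_k(R).
\]
Then, for all $k\in1:N$, all $R$ and all non-empty $F\subseteq O_k(R)$, with $A:=\{x\in R:O_k(\{x\})\subseteq F\}$,
\begin{equation}\label{eq:cert}
\rho\,\big[c\,h_{k-1}(A,R)+(1-c)\,h_{k-1}(R,R)\big]\le H_k(F,R).
\end{equation}
\end{Definition}

The map $F\mapsto\sW_k[F]$ is monotone and preserves unions. Hence, if $h_k$ is a rank function in its first argument, so are $F\mapsto h_k(\sW_k[F],\sW_k(R))$ and its expectation $H_k(\cdot,R)$.

\begin{Lemma}\label{lem:agent}
Let Assumption \ref{asn:c} hold. Given a certificate, there is an agent that returns each route $\bv{x}$ with probability $\rho^Nh_0(\{x_0\},\{x_0\})\,\bar\pi(\bv{x})$.
\end{Lemma}

\begin{proof}
We build the weights forward in time ({\bf Step 1}) and sample the route backward ({\bf Step 2}).

\noindent{\bf Step 1.} Let $R_0:=\{x_0\}$ and $R_k:=\sW_k(R_{k-1})$. We construct vectors $w_k\in P(h_k(\cdot,R_k))$, extended by zero off $R_k$, starting from $w_0(x_0):=h_0(R_0,R_0)$. Given $w_{k-1}$, write $R=R_{k-1}$ and set
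\[
f(x,y):=\rho\,w_{k-1}(x)\,\bar\pi_k(y|x),\qquad(x,y)\in O_k(R).
\]
Take $F$ and $A$ as in Definition \ref{def:cert}. Every state of $R\setminus A$ has a move outside $F$, of probability at least $c$. Therefore
\[
f(F)\le\rho\,[w_{k-1}(A)+(1-c)w_{k-1}(R\setminus A)]=\rho\,[c\,w_{k-1}(A)+(1-c)w_{k-1}(R)]\le H_k(F,R).
\]
So $f\in P(H_k(\cdot,R))$, and $f$ is a convex combination $\sum_\sigma\alpha_\sigma g^{H_k(\cdot,R),\sigma}$. Draw a list $\sigma$ with probabilities $\alpha_\sigma$, using fresh randomness. Let $\hat f_k$ be the greedy vector of $\sigma$ for the \emph{realized} rank function $F\mapsto h_k(\sW_k[F],R_k)$.

The vector $\hat f_k$ vanishes on missing moves. Greedy vectors are linear in the rank function, and $\sW_k$ is independent of $\sigma$ and of the earlier steps. Hence
\begin{equation}\label{eq:unbiased}
\E\big[\hat f_k(x,y)\mid\text{steps }1:k-1\big]=\rho\,w_{k-1}(x)\,\bar\pi_k(y|x).
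\end{equation}
Set $w_k(y):=\sum_x\hat f_k(x,y)$. If $B\subseteq R_k$ and $F$ is the set of moves from $R$ into $B$, then $w_k(B)=\hat f_k(F)\le h_k(B,R_k)$. Thus $w_k\in P(h_k(\cdot,R_k))$.

\noindent{\bf Step 2.} Since $w_N(R_N)\le1$, the agent can pick $X_N=y$ with probability $w_N(y)$ and give up with the remaining probability. For $k=N,\ldots,1$ it then picks $X_{k-1}=x$ with probability $\hat f_k(x,X_k)/w_k(X_k)$. This is well defined because, by (\ref{eq:unbiased}), almost surely $\hat f_k(x,y)>0$ implies $w_{k-1}(x)>0$. The resulting route is recorded. Given the data and the lists, it equals $\bv{x}$ with probability
\[
w_N(x_N)\prod_{k=1}^N\frac{\hat f_k(x_{k-1},x_k)}{w_k(x_k)}=w_0(x_0)\prod_{k=1}^N\frac{\hat f_k(x_{k-1},x_k)}{w_{k-1}(x_{k-1})},
\]
where $0/0:=0$. If the first $k-1$ fractions on the right are positive, so is $w_{k-1}(x_{k-1})$, for $k\ge2$. Applying (\ref{eq:unbiased}) for $k=N,\ldots,1$ shows that the expectation is $\rho^Nw_0(x_0)\bar\pi(\bv{x})$.
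\end{proof}

\section{Finding a solution to Problem \ref{prob}}
Let $\Omega_k(R)$ be the event that a recorded path leads from a state of $R$ at time $k$ to time $N$, and let $s_k(R):=\Prob(\Omega_k(R))$. For a move $e\in\sE_k$, let $B_1:=\sW_k[\{e\}]$ and $B_t:=\sW_{k+t-1}(B_{t-1})$. The \emph{lifetime} $\tau(e)$ is the first $t\le N-k+1$ with $B_t=\emptyset$, and is infinite if there is no such $t$. The next result says that a perfect agent exists if dead ends of depth $t$ are sufficiently rare compared with $c^t$.

\begin{Theorem}\label{thm:general}
Let Assumption \ref{asn:c} hold. Suppose that, for all $k\in1:N$, $R\subseteq\sX$ and $e\in O_k(R)$,
\begin{equation}\label{eq:criterion}
\E\big[c^{-\tau(e)};\ \{\tau(e)<\infty\}\cap\Omega_{k-1}(R)\big]\le\tfrac12\,s_{k-1}(R).
\end{equation}
Then a perfect agent exists. It is the agent of Lemma \ref{lem:agent} with $\rho=1$, $h_k(\emptyset,R)=0$ and, for $A\neq\emptyset$,
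\begin{equation}\label{eq:recursion}
h_N(A,R)=1,\qquad c\,h_{k-1}(A,R)=H_k(O_k(A),R)-(1-c)\,s_{k-1}(R).
\end{equation}
\end{Theorem}

\begin{proof}
We solve the recursion ({\bf Step 1}) and check that the solution is a certificate ({\bf Step 2}).

\noindent{\bf Step 1.} Let $\tau_k(A)$ be the number of steps after which the set reachable from $A$ at time $k$ is empty. Thus $\tau_k(\emptyset)=0$, and $\tau_k(A)=\infty$ on $\Omega_k(A)$. Define
\[
\varphi_k(A,R):=\E\big[c^{-\tau_k(A)};\ \{\tau_k(A)<\infty\}\cap\Omega_k(R)\big],\qquad h_k(A,R):=s_k(R)-\varphi_k(A,R).
\]
Then $h_k(\emptyset,R)=0$ and $h_k(R,R)=s_k(R)$. Since $c^{-\tau}\ge1$, we also have
\begin{equation}\label{eq:hs}
h_k(A,R)\le s_k(A)\le s_k(R).
\end{equation}
Conditioning on $\sW_k$ gives $s_{k-1}(R)=\E[s_k(\sW_k(R))]$ and, for $A\ne\emptyset$, $c\,\varphi_{k-1}(A,R)=\E[\varphi_k(\sW_k(A),\sW_k(R))]$. This is (\ref{eq:recursion}). In the same way, $s_{k-1}(R)-H_k(\{e\},R)$ is $c$ times the left side of (\ref{eq:criterion}). Hence
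\begin{equation}\label{eq:single}
H_k(\{e\},R)\ge(1-c/2)\,s_{k-1}(R).
\end{equation}

\noindent{\bf Step 2.} Clearly $h_N(\cdot,R)$ is a rank function. Suppose that every $h_k(\cdot,R)$ is one, so that every $H_k(\cdot,R)$ is one too. By monotonicity, (\ref{eq:single}) then holds with any non-empty $F\subseteq O_k(R)$ in place of $\{e\}$. With (\ref{eq:recursion}) and (\ref{eq:hs}) this gives
\begin{equation}\label{eq:half}
\tfrac12\,s_{k-1}(R)\le h_{k-1}(A,R)\le s_{k-1}(R),\qquad\emptyset\ne A\subseteq R.
\end{equation}
On non-empty sets, $h_{k-1}(\cdot,R)$ is an increasing affine function of the rank function $A\mapsto H_k(O_k(A),R)$. It is therefore non-decreasing, and it satisfies the submodular inequality when $A\cap B\neq\emptyset$. If $A$ and $B$ are non-empty and disjoint, (\ref{eq:half}) gives
\[
h_{k-1}(A,R)+h_{k-1}(B,R)\ge s_{k-1}(R)\ge h_{k-1}(A\cup B,R).
\]
So $h_{k-1}(\cdot,R)$ is a rank function.

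It remains to check (\ref{eq:cert}). If $A\neq\emptyset$, its left side is $H_k(O_k(A),R)\le H_k(F,R)$. If $A=\emptyset$, its left side is $(1-c)s_{k-1}(R)$ and (\ref{eq:single}) applies. Since $h_0(\{x_0\},\{x_0\})=s$, Lemma \ref{lem:agent} gives a perfect agent.
\end{proof}

We now verify (\ref{eq:criterion}) on networks. Let $q(t)$ be the maximum, over $k$ and $e\in\sE_k$, of the probability that $\tau(e)=t$ while some recorded path crosses all the steps $k:k+t-1$. That is, $e$ leads to a dead end although the network is not cut.

\begin{Lemma}\label{lem:life}
Let Assumptions \ref{asn:c}--\ref{asn:gaps} hold with $\delta\le12^{-304\Delta}$, and let $\kappa:=4c^{-2}\delta^{1/(1216\Delta)}$. Then $q(1)\le\delta$, and $q(t)\le\kappa^{t-1}$ for $t\ge2$.
\end{Lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{Theorem}\label{thm:network}
Let Assumptions \ref{asn:c}--\ref{asn:gaps} hold with $\delta\le\delta_0:=(c/5)^{5000\Delta}$. Then a perfect agent exists, whatever $N$ and $M$. More generally, if $\delta\le\delta_0^K$ for an integer $K\ge1$, one can return $K$ recorded routes from the same data, whenever a recorded route exists, so that conditionally on this event they are independent with law $\bar\pi$.
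\end{Theorem}

\begin{proof}
We remove the dependence on the horizon from (\ref{eq:criterion}) ({\bf Step 1}) and apply Lemma \ref{lem:life} ({\bf Step 2}).

\noindent{\bf Step 1.} We claim that, in the general setting of Theorem \ref{thm:general}, (\ref{eq:criterion}) holds if each move is recorded with probability at least $1/2$ and
\begin{equation}\label{eq:q}
\sum_{t\ge1}(4/c)^t\,q(t)\le\tfrac12.
\end{equation}
We use backward induction. Suppose that (\ref{eq:criterion}) holds at all steps after $k$. This is all that the proof of (\ref{eq:half}) for $h_j$, $j\ge k$, requires. With (\ref{eq:hs}), it gives $s_j(\{y\})\ge s_j(\sX)/2$ for all $y$ and all $j\ge k$. By following a single move, we obtain $s_{j-1}(R)\ge s_j(\sX)/4$ for all $j\ge k$ and $R\ne\emptyset$. Independence over time now yields
\[
\Prob\big(\{\tau(e)=t\}\cap\Omega_{k-1}(R)\big)\le q(t)\,s_{k+t-1}(\sX)\le q(t)\,4^t\,s_{k-1}(R).
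\]
Multiplying by $c^{-t}$ and summing gives (\ref{eq:criterion}) at step $k$.

\noindent{\bf Step 2.} Apply Step 1 on $\sX^K$ to $K$ independent copies of the oracle, a $K$-tuple of moves being recorded when all its components are. Assumption \ref{asn:c} holds with $c^K$, and each tuple is missing with probability at most $K\delta\le1/2$. A recorded route exists in $\sX^K$ exactly when one exists in $\sX$. The lifetime of a tuple is the least lifetime of its components, so $q(t)$ is multiplied by at most $K$.

Since $\delta\le\delta_0^K$, we have $\kappa\le4c^{-2}(c/5)^{4K}\le4c^{2K}625^{-K}$. By Lemma \ref{lem:life}, the sum in (\ref{eq:q}) for the product is at most
\[
K\big(4\delta c^{-K}+32\kappa c^{-2K}\big)\le132\,K\,625^{-K}<\tfrac12.
\]
Theorem \ref{thm:general} concludes the proof.
\end{proof}

\begin{Remark}
The constants are not optimized. For Poisson sources, the condition reads $n\ge5000K(\Delta/\eta)\ln(5/c)$. Thus one dataset serves a fleet of size proportional to $n$.
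\end{Remark}

The recursion (\ref{eq:recursion}) runs over pairs of subsets of $\sX$. We next give a certificate that can be evaluated quickly, at the price of sometimes giving up when a route exists.

List the states in the order in which a depth-first tour of the tree visits them, with repetitions, omitting the final return to the root. This gives $v_1,\ldots,v_m$, with $m:=2M-2\ge M$. Cyclically consecutive entries are tree neighbors, and each state appears between $1$ and $\Delta$ times. For $A\subseteq\sX$ let $\tilde A:=\{i:v_i\in A\}$. Fix $\theta\in(0,1/2]$ and select each interval $I\subseteq1:m$ independently with probability
\[
b(I):=\frac{\theta^{|I|}}{128\,|I|^2}.
\]
Let $U$ be the union of the selected intervals and $\psi(A):=\Prob(\tilde A\subseteq U)$. Since $\sum_{I\ni i}b(I)\le\theta/64$, we have $\psi(A)\le\theta/64$ for $A\neq\emptyset$.

\begin{Lemma}\label{lem:intervals}
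Let Assumptions \ref{asn:c}--\ref{asn:gaps} hold and $256\,\delta^{1/\Delta}\le\theta\le c/96$. Then $\E[\psi(\sW_k(A))]\le c\,\psi(A)+\theta^m/8$ for all $k$ and all $A\ne\emptyset$.
\end{Lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{Theorem}\label{thm:fast}
Under the hypotheses of Lemma \ref{lem:intervals}, there is an agent that returns each route $\bv{x}$ with probability $(1-\theta^m)^N(1-\psi(\{x_0\}))\,\bar\pi(\bv{x})$. It has zero regret and gives up with probability at most $\theta+N\theta^M$. If $\theta$, the oracle transitions and the gap probabilities are given as rationals, its expected running time is polynomial in the size of this input.
\end{Theorem}

\begin{proof}
Let $h_k(A,R):=1-\psi(A)$ and $\rho:=1-\theta^m$. The function $h_k$ is the probability that $A$ meets the random set $\{v_i:i\notin U\}$, so it is a rank function. If $A\ne\emptyset$ in (\ref{eq:cert}), the left side is at most
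\[
\rho\,(1-c\,\psi(A))\le1-c\,\psi(A)-\theta^m/2\le1-\E[\psi(\sW_k(A))]\le H_k(F,R).
\]
If $A=\emptyset$, it is at most $1-c\le1-\delta-\theta/64\le H_k(F,R)$. Lemma \ref{lem:agent} gives the stated probabilities.

For the running time, we must evaluate $\Prob(\tilde A\subseteq U)$ when the states belong to $A$ independently with given probabilities. This covers both $h_k$ and $H_k$. Scan $1:m$ from the left, remembering the furthest right end among the selected intervals that have started. This is a Markov chain with $m+1$ states, and requiring a position to be covered sets some entries of its transition matrix to zero. Each rooted subtree occupies a contiguous stretch of the tour. The matrix of that stretch is the average, over whether its root is in $A$, of the ordered product of the matrices of the root's positions and of its children's stretches. This recursion takes polynomial time.

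The greedy algorithm therefore optimizes over $P(H_k(\cdot,R))$ in polynomial time. For a rational polytope with this property, any rational point can be written as a convex combination of vertices in polynomial time \cite[Theorems 6.4.9 and 6.5.11]{GLS}. A list that generates a given vertex is recovered by repeatedly appending an element whose coordinate equals its marginal value. Finally, each $w_k(y)$ is a sum of differences of values of $\psi$, so its bit length does not grow with $k$.
\end{proof}

\section{Regret and data analysis}
An agent that picks or mixes sources before seeing their samples, as in \cite{GR,Russo,GLR}, has its transitions in the convex hull of the $\pi_k^{(i)}(\cdot|x)$. If this hull is everywhere at divergence at least $a$ from $\bar\pi_k(\cdot|x)$, the chain rule gives regret at least $aN$. Seeing the records does not by itself remove this growth.

\begin{Proposition}\label{prop:plugin}
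Consider the agent that, given the data, samples from the behavior of least cost among those supported on recorded routes. For every $\delta\in(0,1)$ there is an instance satisfying Assumptions \ref{asn:c}--\ref{asn:gaps}, with $M=2$ and $c=1/2$, on which its regret is at least $\lfloor N/2\rfloor\delta^2/8$.
\end{Proposition}

\begin{proof}
Let $\sX=\{0,1\}$ and let the oracle draw independent fair bits. Let the move $(1,1)$ be missing with probability $\delta$, and the others never. Given the data, the agent samples from $\bar\pi$ conditioned on the route being recorded, which is a decreasing event in the bits. By the Harris inequality, for $k\ge2$ the event $X_{k-1}=X_k=1$ has conditional probability at most $1/4$. This probability is zero when the move is missing, so on average it is at most $(1-\delta)/4$. Divergence from a product law is superadditive over the pairs $(X_1,X_2),(X_3,X_4),\ldots$, and by Pinsker's inequality each pair contributes at least $2(\delta/4)^2$.
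\end{proof}

We now determine how much data zero regret requires. An agent has \emph{no preview} if it chooses each $X_k$ without looking at the records of later steps.

\begin{Proposition}\label{prop:data}
Let Assumptions \ref{asn:c} and \ref{asn:network} hold, with Poisson sources of coverage $\eta$. Let $\varepsilon\in(0,1/2]$. To give up with probability at most $\varepsilon$:
\begin{itemize}
\item[(i)] every agent, whatever its regret, needs $n\ge\max\{\ln(1/\varepsilon),(\ln N)/M\}$;
\item[(ii)] for the zero-regret agent of Theorem \ref{thm:fast} it suffices that $n\ge\dfrac{\Delta}{\eta}\Big(\ln\dfrac{25000}{c\,\varepsilon}+\dfrac{\ln N}{M}\Big)$;
\item[(iii)] every agent with no preview needs $n\ge\ln(N/(2\varepsilon))$.
\end{itemize}
\end{Proposition}

\begin{proof}
(i) With probability $e^{-n}$ there is no sample at $x_0$ for step $1$. Also, each step has no sample at all with probability $e^{-nM}$. Hence $e^{-n}\le\varepsilon$ and $e^{-2\varepsilon}\le1-\varepsilon\le\exp(-Ne^{-nM})$.

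(ii) Apply Theorem \ref{thm:fast} with $\delta=e^{-\eta n}$ and $\theta=(c\varepsilon/96)N^{-1/M}$.

(iii) At each step, conditionally on the past, the current state has no sample with probability $e^{-n}$. Hence $e^{-2\varepsilon}\le\exp(-Ne^{-n})$.
\end{proof}

For fixed $c$, $\eta$ and $\varepsilon$, a constant number of records per state and step therefore suffices up to horizons exponential in the size of the network. For zero regret, Assumption \ref{asn:c} is needed only on the tree: the other moves may be arbitrarily many and arbitrarily unlikely.

\begin{Proposition}\label{prop:rare}
Let Assumption \ref{asn:network} hold and let the waits and tree moves have oracle probability at least $c$. Suppose that the sources are Poisson, with $\sum_in_i\pi_k^{(i)}(y|x)\ge\Lambda\,\bar\pi_k(y|x)$ for all $k,x,y$. If $256\,e^{-\Lambda c/(2\Delta)}\le\theta\le c/192$, then there is a zero-regret agent that gives up with probability at most $\theta+N\theta^M$.
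\end{Proposition}

\begin{proof}
Split $\bar\pi_k(\cdot|x)$ into a mass $c/2$ on the wait and on each tree move, and a remainder $a\mu$, where $\mu$ is a probability law and $a\ge1/2$. By thinning, the samples at $(k,x)$ contain independent Poisson batches: one of mean $\Lambda c/2$ for each of these moves, and one of mean $\Lambda a$ with law $\mu$. Let $Y_{k,x}$ be a uniformly chosen member of the last batch. If the batch is empty, draw $Y_{k,x}$ from $\mu$. In both cases $Y_{k,x}$ has law $\mu$, independently of the batch sizes.

Condition on all the $Y_{k,x}$ and replace each $\mu$ by the point mass at $Y_{k,x}$. Regard a move of the resulting transition law $\hat\pi_k$ as recorded if one of its batches is non-empty. Theorem \ref{thm:fast} applies to $\hat\pi$, with $c/2$ in place of $c$ and $\delta=e^{-\Lambda c/2}$. It returns $\bv{x}$ with probability $(1-\theta^m)^N(1-\psi(\{x_0\}))\prod_k\hat\pi_k(x_k|x_{k-1})$. The factors in the product are independent with means $\bar\pi_k(x_k|x_{k-1})$, and averaging concludes the proof.
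\end{proof}

\section{Example}
As in the example of \cite{GR}, consider a car on a grid. We let the grid be unbounded and let the car drive one block north or east at each step. The state is the number of blocks driven east. Formally, $\sX$ is the set of integers modulo $N+1$, $x_0=0$, and the moves are $(x,x)$ and $(x,x+1)$. The roads are one-way, so we use Theorem \ref{thm:general} directly.

\begin{Proposition}\label{prop:grid}
On the grid, under Assumptions \ref{asn:c} and \ref{asn:gaps} with $\delta\le c/10$, a perfect agent exists for every $N$. Conversely, let each move be missing with probability exactly $\delta>c$ and let the oracle drive north with probability $1-c$. Then every zero-regret agent succeeds with probability at most $((1-\delta)/(1-c))^N$.
\end{Proposition}

\begin{proof}
We use the circuits of Step 1 in the proof of Lemma \ref{lem:life}. If $e$ is recorded and $\tau(e)<\infty$, the set reached through $e$ is enclosed by a circuit of length $2L$, with $L\ge\tau(e)\ge2$, that crosses $L$ distinct missing moves. There are at most $3^{2L-3}$ such circuits. Hence
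\[
\E\big[c^{-\tau(e)};\tau(e)<\infty\big]\le\frac{\delta}{c}+\frac1{27}\sum_{L\ge2}\Big(\frac{9\delta}{c}\Big)^L\le0.4.
\]
The same count gives $s_{k-1}(R)\ge1-\frac1{27}\sum_{L\ge2}(9\delta)^L>0.98$ for $R\ne\emptyset$. So (\ref{eq:criterion}) holds.

For the converse, a zero-regret agent with success probability $s'$ returns the all-north route with probability $s'(1-c)^N$. This route is recorded with probability $(1-\delta)^N$.
\end{proof}

\begin{Remark}
For $\delta\le1/10$ the count above gives $s\ge0.7$. Thus, for $c<\delta\le1/10$ and large $N$, routes usually exist and yet no agent is perfect for this oracle. Some condition linking $\delta$ to $c$ is necessary.
\end{Remark}

\begin{Remark}
Take $c=1/2$ and $\delta\le0.05$. The data are then planar oriented bond percolation with parameter $1-\delta\ge0.95$, and the oracle is simple random walk. For each $N$, condition the joint law of the configuration and the route on success, and take a subsequential weak limit as $N\to\infty$. The event that the first $j$ steps are open depends on finitely many coordinates, so it has probability one in the limit. We obtain a coupling of the percolation, conditioned to percolate from the origin, with a simple random walk that uses only open bonds forever.
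\end{Remark}

\section{Conclusions}
We considered agents restricted to the transitions recorded by multiple sources. On connected networks with waiting, for oracle probabilities bounded below and sufficiently rare independent gaps, the optimal behavior can be reproduced exactly whenever a recorded route exists. For Poisson sources that cover all moves, a polynomial-time agent attains zero regret with the optimal order of data. The results rely on a known data law and on independence over time. They do not cover datasets made of whole trajectories, and we do not know whether a perfect agent can run in polynomial time.

\section*{Appendix}
\subsubsection*{Proof of Lemma \ref{lem:life}}
We count contours in a quadrant ({\bf Step 1}), map the quadrant into the network ({\bf Step 2}), show that a path spreads to many states ({\bf Step 3}) and conclude ({\bf Step 4}).

\noindent{\bf Step 1.} Consider the cells $(a,a')$ with integer coordinates $a,a'\ge0$. The \emph{level} of a cell is $a+a'$. Each cell has one bond to $(a+1,a')$ and one to $(a,a'+1)$, and each bond is open or closed. Let $\xi_j$ be the set of cells of level $j$ reached from $(0,0)$ by open bonds.

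Suppose that $\xi_{j-1}\neq\emptyset$ and draw the reached cells of level at most $j$ as unit squares. Their outer boundary is a lattice circuit containing the left and bottom sides of the cell $(0,0)$. There are at most $3^{2L-3}$ such circuits of length $2L$, since two sides are given and the last is forced. Exactly $L$ sides face up or right, so $L$ is at least the width plus the height of the figure. Considering the two extreme cells of $\xi_j$, or any cell of $\xi_{j-1}$ if $\xi_j=\emptyset$, we find
\begin{equation}\label{eq:L}
L\ge j+1+|\xi_j|.
\end{equation}
A side that faces up or right and belongs to a cell of level below $j$ crosses a closed bond. These sides are determined by the circuit, and there are at least $L-2|\xi_j|$ of them.

\noindent{\bf Step 2.} Extend the tour $v_1,\ldots,v_m$ periodically. To \emph{launch} a quadrant from a state $v_i$ at time $u$, let the cell $(a,a')$ represent $v_{i+a}$ at time $u+a+a'$. Bonds then represent tree moves and waits, and are open when these are recorded. Up to level $8M\le8m$, a given move at a given step is represented by at most $8\Delta$ bonds. So any $\ell$ given bonds are all closed with probability at most $\delta^{\ell/(8\Delta)}$.

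Call the quadrant \emph{$j$-bad} if $\xi_{j-1}\ne\emptyset$ and $|\xi_j|\le0.9(j+1)$. In that case (\ref{eq:L}) gives $|\xi_j|\le9L/19$, so the circuit crosses at least $L/19$ closed bonds. With $\zeta:=9\delta^{1/(152\Delta)}\le1/16$, we get
\begin{equation}\label{eq:bad}
\Prob(j\text{-bad})\le\sum_{L\ge j+1}\zeta^L\le\zeta^j,\qquad1\le j\le8M.
\end{equation}

\noindent{\bf Step 3.} Fix a window of $T\le8M$ steps, with times labeled $0:T$, and fix states $\gamma_0,\ldots,\gamma_{T-1}$. Let $\Gamma$ be the set of states reached at time $T$ by a recorded path that starts from some $\gamma_u$ at time $u$. With $\beta:=2\sqrt\zeta\le1/2$, we claim that
\begin{equation}\label{eq:spread}
\Prob(\Gamma=\emptyset)\le\beta^T,\qquad\text{and}\qquad\Prob(|\Gamma|\le M/2)\le\beta^{T}\ \text{ if }T=4M.
\end{equation}
Launch a quadrant from $\gamma_0$. Whenever the current quadrant becomes empty at a time $u<T$, launch a new one from $\gamma_u$. This splits the window into lengths $j_1+\cdots+j_\ell=T$, in one of at most $2^T$ ways. For a fixed splitting, the quadrants use disjoint steps and are independent. The $i$-th is $j_i$-bad for all $i<\ell$. If $\Gamma=\emptyset$, the last is $j_\ell$-bad too, and (\ref{eq:bad}) bounds the probability by $(2\zeta)^T\le\beta^T$.

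Now let $T=4M$. Suppose that $j_\ell\ge2M$ and the last quadrant is not $j_\ell$-bad. Its top level represents every state, and fewer than $(4M+1)/10<M/2$ of these cells are unreached. So $|\Gamma|>M/2$. Therefore $|\Gamma|\le M/2$ forces either $j_\ell<2M$ or the last quadrant to be bad. In both cases the bad quadrants have total length at least $2M$. The probability is at most $2^T\zeta^{2M}=\beta^T$, which proves (\ref{eq:spread}). Waits and tree moves are reversible, so (\ref{eq:spread}) also holds with time reversed.

\noindent{\bf Step 4.} If $\tau(e)=1$ then $e$ is missing, so $q(1)\le\delta$. Let $e\in\sE_k$ and $\tau(e)=t\ge2$, and put $T:=t-1$. There is a recorded path $\gamma$ from the endpoint of $e$, at time $k$, to time $k+T-1$. No recorded path leads from a point of $\gamma$ to time $k+T$. There are at most $c^{-T}$ candidates for $\gamma$. If $T\le8M$, a union bound and (\ref{eq:spread}) give $q(t)\le(\beta/c)^T\le\kappa^T$.

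If $T>8M$, we also use the recorded path $\gamma'$ from time $k$ to time $k+T$ provided by the definition of $q(t)$. There are at most $Mc^{-T}\le(2/c)^T$ candidates for it. Fix both candidates and take $\lfloor T/(8M)\rfloor\ge T/(16M)$ disjoint blocks of $8M$ steps. At the midpoint of each block, consider the states reached from $\gamma$ within the first half, and the states from which $\gamma'$ is reached within the second half. These two sets are disjoint, since otherwise $e$ would lead to time $k+T$. So one of them has at most $M/2$ elements. By (\ref{eq:spread}), this has probability at most $2\beta^{4M}\le(2\beta)^{4M}$, independently across blocks. Since $2\beta=12\,\delta^{1/(304\Delta)}\le1$,
\[
q(t)\le\big(2c^{-2}(2\beta)^{1/4}\big)^T\le\kappa^T.\tag*{$\square$}
\]

\subsubsection*{Proof of Lemma \ref{lem:intervals}}
We absorb the gaps into the random intervals ({\bf Step 1}), bound the intervals obtained by merging ({\bf Step 2}) and gain a factor $\theta$ by shortening them ({\bf Step 3}). For $\lambda>0$, let $U_\lambda$ be the union of a Poisson family of intervals in which $I$ has intensity $\lambda b(I)$. Then $U_1$ is dominated by $U$, and $U$ by $U_2$.

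\noindent{\bf Step 1.} Let $Z$ be the set of states with a missing wait or incoming tree move at step $k$. States belong to $Z$ independently, each with probability at most $(\Delta+1)\delta\le(\theta/128)^\Delta$. Each state has at most $\Delta$ positions on the tour. Hence $\tilde Z$ is dominated by a set that contains each position independently with probability $\theta/128=b(\{i\})$, and therefore by $U_2$.

The set $\sW_k(A)$ contains every state outside $Z$ that lies in $A$ or is a tree neighbor of $A$. Let $\tilde A^+$ be the set of positions in $1:m$ within distance one of $\tilde A$. Taking $U$ independent of the data,
\begin{equation}\label{eq:absorb}
\E[\psi(\sW_k(A))]\le\Prob(\tilde A^+\subseteq U\cup\tilde Z)\le\Prob(\tilde A^+\subseteq U_4).
\end{equation}

\noindent{\bf Step 2.} Suppose that an interval $J$ of length $\ell$ is a union of members of the family defining $U_4$. Cover it from the left, each time using a member inside $J$ that contains the first uncovered position. This splits $J$ into consecutive pieces, each of which is the final part of a member. These members have distinct right ends, so for a fixed splitting their occurrences are independent. The intervals having a given final part of length $u$ have total intensity at most
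\[
\sum_{u'\ge u}\frac{4\,\theta^{u'}}{128\,u'^2}\le\frac{\theta^u}{16\,u^2}.
\]
Also, $\sum_{u=1}^{\ell-1}u^{-2}(\ell-u)^{-2}=\ell^{-2}\sum_{u=1}^{\ell-1}\big(\frac1u+\frac1{\ell-u}\big)^2\le7\ell^{-2}$. Summing over splittings into $j$ pieces, $J$ is a union of members with probability at most
\begin{equation}\label{eq:run}
\frac{\theta^\ell}{\ell^2}\sum_{j\ge1}\frac{7^{j-1}}{16^j}=\frac{\theta^\ell}{9\ell^2}\le16\,b(J).
\end{equation}

Call the maximal intervals of $U_4$ \emph{runs}, and reveal the family in order of left ends. When we arrive at a position $i$ such that $i=1$ or $i-1\notin U_4$, the members starting at $i$ or later are unrevealed. By (\ref{eq:run}), any given $J$ starting at $i$ is then a run with conditional probability at most $16b(J)$.

Compare this with a Poisson family of intensity $32b$ on the intervals starting at $i$. Its total intensity $\Lambda_i$ is at most one. The probability that it is non-empty and that a uniformly chosen member equals $J$ is $32b(J)(1-e^{-\Lambda_i})/\Lambda_i\ge16b(J)$. Coupling successively over $i$, the collection of all runs is dominated by a Poisson family of intensity $32b$.

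\noindent{\bf Step 3.} By (\ref{eq:run}), $U_4=1:m$ with probability at most $\theta^m/8$. \emph{Trim} an interval other than $1:m$ by deleting its right end, or its left end if the right end is $m$. The position deleted from a run has a neighbor in $1:m$ outside $U_4$. So, if $\tilde A^+\subseteq U_4\neq1:m$, the trimmed runs cover $\tilde A$.

Each non-empty interval $J$ arises by trimming at most one interval $J'$, and $b(J')\le\theta\,b(J)$. Hence the union of the trimmed runs is dominated by $U_{32\theta}$. With (\ref{eq:absorb}),
\[
\E[\psi(\sW_k(A))]\le\nu+\theta^m/8,\qquad\nu:=\Prob(\tilde A\subseteq U_{32\theta})\le\theta^2/2,
\]
where the last bound uses $A\ne\emptyset$. Let $j:=\lceil2/c\rceil\le3/c$. Since $32\theta j\le1$, the set $U$ dominates the union of $j$ independent copies of $U_{32\theta}$. As $j\nu\le1$,
\[
\psi(A)\ge1-(1-\nu)^j\ge j\nu/2\ge\nu/c.\tag*{$\square$}
\]

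\end{document}
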